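\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Text}{T_{\mathrm{ext}}}

\title{Fluid limits for queue-based CSMA with polynomial rates,\\ by counting jumps across cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Castiel's two fluid limit theorems for queue-based CSMA, in which a node with backlog $x$ has fugacity $(1+x)^a$. On a general interference graph, assume that the schedule has spectral gap at least of order $N^{-a\beta}$ when the backlogs are at most $N$, and that all queues start positive on the fluid scale. If $a\beta<1$, the scaled queues converge to the solution of an ODE until one of its coordinates vanishes. On a complete graph with $a<1$, they converge on every bounded time interval, for all arrival rates and all initial fluid states. The earlier conditions were $a\beta<1/2$ and $a<1/2$. The proof is pathwise and rests on the fact that the schedule leaves a set of states as often as it enters it, up to one jump.
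\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

In this paper we revisit the fluid limits of queue-based CSMA (QB-CSMA) obtained by Castiel \cite{Cas}. Queues sit on the nodes of a graph, and two neighbours are never served together. Each node switches its server on and off at random, and keeps it on for longer when its backlog is large. The task is to show that on the fluid scale the queues see only the equilibrium of this switching, and, on a complete graph, to follow them when some are empty. We treat both points by counting the jumps of the schedule.

\subsection{Motivation and context}

The Max-Weight policy of Tassiulas and Ephremides \cite{TE} has maximal stability region but needs a central controller. Distributed alternatives based on carrier sensing were proposed by Jiang and Walrand \cite{JW} and by Rajagopalan, Shah and Shin \cite{RSS}; see also \cite{SS}. The queue-based versions were first analysed for slowly growing fugacities.

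\subsubsection{Queue-based CSMA and polynomial rates}

Faster growth is expected to reduce delays, but it slows down the schedule. Ghaderi, Borst and Whiting \cite{GBW} showed that it can cause instability. They also described informally the ODE to be expected when the schedule mixes in time $o(N)$, where $N$ is the size of the queues. For fugacities $(1+x)^a$, Castiel \cite{Cas} proved convergence to this ODE in two settings. The first is a general graph, as long as all fluid queues are positive, under the condition $a\beta<1/2$, where $\beta$ is the spectral gap exponent in \eqref{eq:gap} below. The second is a complete graph, from any initial state, under the condition $a<1/2$. This is the only earlier proof we know of. We recover both theorems with $1/2$ replaced by $1$.

\subsection{Polling}

On a complete graph the network is a polling system with switchover times: the schedule alternates between the idle state and the service of one node. Each node is activated as many times as it is deactivated, up to one. This fact alone will determine how the server is shared, even when some of the queues are empty.

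\subsubsection{Stochastic averaging principle}

General methods for averaging a fast component are due to Kurtz \cite{Kur} and to Luczak and Norris \cite{LN}. The proof in \cite{Cas} imports a homogenization estimate based on the method of Castiel, Borst, Miclo, Simatos and Whiting \cite{CBMSW}, which requires regularity bounds on solutions of Poisson equations.

We replace this estimate by a deterministic inequality, Lemma \ref{lem:cut}, whose ingredients are classical. Balance of flux across a cut goes back at least to Kelly's book \cite[Chapter 1]{Kel}. Sorting the states and cutting along level sets is the device used for Cheeger's inequality \cite{SJ}. The lemma is also close in spirit to the results of O'Cinneide \cite{OC} and of Solan and Vieille \cite{SV} on the stability of invariant measures under small \emph{relative} changes of the transition probabilities.

\subsubsection{Fluid limits}

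We follow the usual scheme of Dai \cite{Dai}: fix a sample path, extract a Lipschitz limit, and compute its derivative. In \cite{Cas}, homogenization is available only when all queues are large. Empty queues are therefore first pushed away from zero, one node at a time, by a coupling of activation periods, and absorption at the origin is proved separately. Here neither step is needed, because on a complete graph we identify the derivative at every nonzero state. Uniqueness, proved in \cite{Cas} by a comparison argument, is obtained from the familiar principle that a monotone, mass-conserving evolution contracts the $\ell^1$ distance \cite{CT}.

The proofs use no result of \cite{Cas} or \cite{CBMSW}. Beyond elementary probability and analysis, they need only the construction of a jump process from Poisson processes.

\subsection{Organization of the paper}

The model is described next. Section \ref{sec:results} states the theorems and the preliminary results. Section \ref{sec:general} treats general graphs and Section \ref{sec:complete} complete graphs. Section \ref{sec:concl} shows that the condition $a<1$ cannot be dropped. Uniqueness of the limit on a complete graph is proved in Appendix \ref{app}.

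\subsection{Notations and model description}

Let $G$ be a simple graph on a finite nonempty set $V$, and fix $\lambda\in\R_+^V$ and $a>0$. Write $s(x)=\sum_v x_v$, and let $e^v$ be the $v$th unit vector. A \emph{schedule} is the indicator vector of a stable set of $G$. We denote by $S$ the set of schedules, by $S^*$ the set of those of maximum size, and by $\zero$ the empty one. Put $m=|S|\ge2$.

The Markov process $(Q,\sigma)$ takes values in $\N^V\times S$. Queue $v$ increases by one at rate $\lambda_v$ and decreases by one at rate $\sigma_v\ind_{Q_v>0}$. When $Q=x$, the schedule jumps from $\xi\in S$ to $\eta\in S$ at rate
\[
r^x(\xi,\eta)=\begin{cases}\Psi_+(x_v)&\text{if }\eta=\xi+e^v,\\ \Psi_-(x_v)&\text{if }\eta=\xi-e^v,\\ 0&\text{otherwise,}\end{cases}
\qquad\text{where }\Psi_\pm(k)=\frac1{1+(1+k)^{\mp a}}.
\]
Since $\Psi_+(k)/\Psi_-(k)=(1+k)^a$, the rates $r^x$ are reversible for the probability measure $\pi^x(\xi)\propto\prod_v(1+x_v)^{a\xi_v}$. Their spectral gap $\ell^x$ is the largest constant such that
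\begin{equation}\label{eq:poincare}
\ell^x\operatorname{Var}_{\pi^x}(f)\le\frac12\sum_{\xi,\eta}\pi^x(\xi)\,r^x(\xi,\eta)\,\bigl(f(\xi)-f(\eta)\bigr)^2\qquad\text{for all }f:S\to\R.
\end{equation}
As in \cite{Cas}, the result for general graphs is stated in terms of a number $\beta>0$ for which there is $C>0$ with
\begin{equation}\label{eq:gap}
\ell^x\ge C\,\|x+1\|_\infty^{-a\beta}\qquad\text{for all }x\in\N^V.
\end{equation}

For $q\in(0,\infty)^V$, define
\[
\pi^q_\infty(\xi)=\ind_{\xi\in S^*}\frac{\prod_{v:\xi_v=1}q_v^{a}}{\sum_{\eta\in S^*}\prod_{v:\eta_v=1}q_v^{a}},
\qquad
\bar\pi^q(v)=\sum_{\xi\in S}\xi_v\,\pi^q_\infty(\xi).
\]
If $x/N\to q\in(0,\infty)^V$, then $\pi^x\to\pi^q_\infty$, because the weight of $\xi$ is equivalent to $N^{a s(\xi)}\prod_{v:\xi_v=1}q_v^a$. On a complete graph $\bar\pi^q(v)=q_v^a/\sum_wq_w^a$, and this formula defines a continuous function on all of $\R_+^V\setminus\{\zero\}$.

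We consider a sequence of such processes, indexed by $N$, which differ only in their deterministic initial states. The initial schedules are arbitrary. The index is omitted from $(Q,\sigma)$, and we set
\[
Q^N(t)=Q(Nt)/N,\qquad\sigma^N(t)=\sigma(Nt).
\]

\section{Main results and heuristic}\label{sec:results}

\subsection{Limiting process}

Let $g(q)=\lambda-\bar\pi^q$. This function is bounded, and smooth on $(0,\infty)^V$. By the Cauchy--Lipschitz theorem, for $q^0\in(0,\infty)^V$ the problem
\begin{equation}\label{eq:ode}
f'=g(f),\qquad f(0)=q^0
\end{equation}
has a unique maximal solution $q^*:[0,\Text)\to(0,\infty)^V$.

For a complete graph and $q^0\in\R_+^V$, we look for a continuous function $f:\R_+\to\R_+^V$ such that
\begin{equation}\label{eq:cig}
\begin{cases}
f'(t)=g(f(t))&\text{for all }t>0\text{ with }f(t)\ne\zero,\\
s(f(t))=\max\bigl(s(q^0)+(s(\lambda)-1)t,\,0\bigr)&\text{for all }t\ge0,\\
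f(0)=q^0.
\end{cases}
\end{equation}

\subsection{Main result}

The following statements contain Theorems 2.3 and 2.4 of \cite{Cas}.

\begin{theorem}\label{thm:general}
Assume that \eqref{eq:gap} holds with $a\beta<1$, and that $Q^N(0)\to q^0\in(0,\infty)^V$. Then $Q^N\to q^*$ in probability, uniformly on compact subsets of $[0,\Text)$.
\end{theorem}

\begin{theorem}\label{thm:complete}
Assume that $G$ is complete, that $a<1$, and that $Q^N(0)\to q^0\in\R_+^V$. Then, for any $\lambda\in\R_+^V$, problem \eqref{eq:cig} has a unique solution $q_c^*$, and $Q^N\to q^*_c$ in probability, uniformly on compact subsets of $\R_+$.
\end{theorem}

The idea is easiest to see on a complete graph. Take a time window in which $Q\approx Nq$. Let $\tau_0$ be the idle time in the window and $\tau_v$ the time given to $v$. Node $v$ is activated about $\tau_0$ times and deactivated about $\tau_v(Nq_v)^{-a}$ times. These two counts agree, so $\tau_v$ is proportional to $q_v^a$. On a general graph, the same balance is applied to a nested family of sets of schedules.

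We will prove almost sure convergence for a particular construction of the processes. Since the argument is pathwise, it also covers random initial states with $Q^N(0)\to q^0$ in probability, by passing to almost surely convergent subsequences.

\subsection{Preliminary results}

\subsubsection{Tightness of $Q^N$}

There are finitely many types $\gamma$ of transition: an arrival at $v$, a departure from $v$, and a jump of the schedule from $\xi$ to $\eta$. Their intensities $\alpha_\gamma(u)$ at time $u$ are respectively
\[
\lambda_v,\qquad \sigma_v(u)\ind_{Q_v(u)>0},\qquad \ind_{\sigma(u)=\xi}\,r^{Q(u)}(\xi,\eta),
\]
and they are uniformly bounded. We use the standard time-change construction \cite[Chapter 6, Section 4]{EK}: the process is built from independent unit-rate Poisson processes $P_\gamma$, and the number of transitions of type $\gamma$ up to time $u$ is $P_\gamma(\int_0^u\alpha_\gamma)$. The same $P_\gamma$ serve for every $N$.

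For an interval $I=(u,u']$, let $J_\gamma(I)$ be the number of transitions of type $\gamma$ in $I$, and let $R_\gamma(I)=\int_I\alpha_\gamma$. The next lemma is the only probabilistic estimate that the theorems require.

\begin{lemma}\label{lem:count}
Let $\rho_N=e^{1/\log N}$ and $K_N=7\log^2N$. Almost surely, for every $T<\infty$ and all large $N$,
\begin{equation}\label{eq:count}
\rho_N^{-1}R_\gamma(I)-K_N\le J_\gamma(I)\le\rho_NR_\gamma(I)+K_N
\end{equation}
holds simultaneously for all types $\gamma$ and all intervals $I\subset(0,NT]$.
\end{lemma}

\begin{proof}
Put $\varepsilon=1/\log N$, and let $X$ be Poisson with mean $\mu$. From $e^\varepsilon-1\le\varepsilon\rho_N$ and $1-e^{-\varepsilon}\ge\varepsilon/\rho_N$ we get $\E e^{\varepsilon(X-\rho_N\mu)}\le1$ and $\E e^{\varepsilon(\mu/\rho_N-X)}\le1$. By Markov's inequality,
\[
\mu/\rho_N-6\log^2N\le X\le\rho_N\mu+6\log^2N
\]
fails with probability at most $2N^{-6}$. There are at most $N^4$ subintervals of $(0,N^2]$ with integer endpoints. By the Borel--Cantelli lemma, almost surely for large $N$, the increment of each $P_\gamma$ over each of them satisfies these bounds, with $\mu$ the length of the interval. Rounding the endpoints extends the bounds to all subintervals of $(0,N^2]$, at an additive cost of $2\rho_N\le\log^2N$. Finally, $\int_0^{NT}\alpha_\gamma\le N^2$ for large $N$.
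\end{proof}

From now on we fix an outcome for which Lemma \ref{lem:count} holds, and assume $Q^N(0)\to q^0\in\R_+^V$. \emph{The rest of the proof is deterministic.} Let
\[
Z^N_\xi(t)=\int_0^t\ind_{\sigma^N(u)=\xi}\dd u .
\]

\begin{proposition}\label{prop:tight}
Every subsequence has a further subsequence along which $(Q^N,Z^N)$ converges, uniformly on compact sets, to a Lipschitz function $(q,Z)$ with $q\ge0$ and $q(0)=q^0$. At every time $t>0$ at which $(q,Z)$ is differentiable, we have $\sum_\xi Z'_\xi(t)=1$ and
\begin{equation}\label{eq:fluid}
\lambda_v-\sum_\xi\xi_vZ_\xi'(t)\le q_v'(t)\le\lambda_v,\qquad\text{with equality on the left if }q_v(t)>0.
\end{equation}
\end{proposition}

\begin{proof}
Let $D^N_v(t)=\int_0^t\sigma^N_v(u)\ind_{Q^N_v(u)>0}\dd u$. Applying \eqref{eq:count} to arrivals and departures gives, uniformly on compact sets,
\begin{equation}\label{eq:queue}
Q_v^N(t)=q_v^0+\lambda_vt-D_v^N(t)+o(1).
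\end{equation}
The functions $D^N_v$ and $Z^N_\xi$ are $1$-Lipschitz and vanish at $0$, so the Arzel\`a--Ascoli theorem provides the subsequence. We have $\sum_\xi Z^N_\xi(t)=t$. The increments of $D_v^N$ lie between $0$ and those of $\sum_\xi\xi_vZ^N_\xi$. On a compact interval where $q_v>0$, the two increments are equal for large $N$. Passing to the limit gives \eqref{eq:fluid}.
\end{proof}

We call such a pair $(q,Z)$ a \emph{limit point}, and call a time $t>0$ \emph{regular} if $(q,Z)$ is differentiable at $t$. Almost every time is regular. To prove the theorems it suffices to identify $q$ for every limit point. When a limit point is fixed, limits in $N$ are taken along its subsequence.

\subsubsection{Homogenization}

The next lemma says that a path whose jump counts are nearly right has nearly the right occupation times.

\begin{lemma}\label{lem:cut}
Fix $x\in\N^V$, and write $r,\pi,\ell$ for $r^x,\pi^x,\ell^x$. Consider any path in $S$, with finitely many jumps, over a time interval of length $H$. Let $\tau_\xi$ be the time it spends at $\xi$, and $J_{\xi\eta}$ its number of jumps from $\xi$ to $\eta$. Suppose that, for some $\rho\ge1$ and $K\ge1$,
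\[
\rho^{-1}\tau_\xi\,r(\xi,\eta)-K\le J_{\xi\eta}\le\rho\,\tau_\xi\,r(\xi,\eta)+K\qquad\text{for all }\xi\ne\eta.
\]
Then $\tau_\xi\le\rho^{2m}\bigl(H\pi(\xi)+m^4K/\ell\bigr)$ for every $\xi\in S$.
\end{lemma}

\begin{proof}
Number the states $1,\dots,m$ so that $u_k=\tau_k/\pi(k)$ is nonincreasing. For $k<m$, let $A_k=\{1,\dots,k\}$. By reversibility, we can set
\[
c_k=\sum_{i\le k<j}\pi(i)r(i,j)=\sum_{i\le k<j}\pi(j)r(j,i).
\]
The path leaves $A_k$ at least $\rho^{-1}u_kc_k-m^2K/4$ times, and enters it at most $\rho u_{k+1}c_k+m^2K/4$ times. Exits and entrances alternate, and $1+m^2K/2\le m^2K$. Hence
\begin{equation}\label{eq:step}
u_k\le\rho^2u_{k+1}+\rho\,m^2K/c_k .
\end{equation}
Taking $f=\ind_{A_k}$ in \eqref{eq:poincare} gives $c_k\ge\ell\,\pi(A_k)\pi(A_k^c)\ge\ell\,\pi(i)\pi(j)$ whenever $i\le k<j$. So for $i<j$, iterating \eqref{eq:step} over $k=i,\dots,j-1$ yields
\[
u_i\le\rho^{2m}\Bigl(u_j+\frac{m^3K}{\ell\,\pi(i)\pi(j)}\Bigr).
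\]
This also holds for $i\ge j$, since then $u_i\le u_j$. Multiply by $\pi(i)\pi(j)$ and sum over $j$.
\end{proof}

\subsubsection{Uniqueness of solutions to \eqref{eq:cig}}

\begin{lemma}\label{lem:unique}
If $G$ is complete, then \eqref{eq:cig} has at most one solution for each $q^0\in\R_+^V$.
\end{lemma}

The proof is in Appendix \ref{app}. Existence needs no separate argument, as the limit points will turn out to be solutions.

\section{General interference graph up to $\Text$, Theorem \ref{thm:general}}\label{sec:general}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $(q,Z)$ be a limit point, and let $t$ be a regular time with $q(t)\in(0,\infty)^V$. Put $x=Q(Nt)$, so that $x/N\to q(t)$, and fix $\kappa>1$. The convergence of $Q^N$ is locally uniform and $q$ is continuous. So for each small enough $h>0$ and all large $N$,
\[
\kappa^{-1}\le\Bigl(\frac{1+Q_v(u)}{1+x_v}\Bigr)^a\le\kappa\qquad\text{for all }v\in V\text{ and }u\in I=(Nt,N(t+h)].
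\]
By the formula for $\Psi_\pm$, each rate $r^{Q(u)}(\xi,\eta)$ then stays within a factor $\kappa$ of $r^x(\xi,\eta)$ on $I$. By \eqref{eq:count}, Lemma \ref{lem:cut} applies to the path of $\sigma$ on $I$, with $\rho=\kappa\rho_N$, $K=K_N$ and $H=Nh$. Dividing its conclusion by $N$, we get
\[
Z^N_\xi(t+h)-Z^N_\xi(t)\le(\kappa\rho_N)^{2m}\Bigl(h\,\pi^x(\xi)+\frac{m^4K_N}{N\ell^x}\Bigr).
\]
By \eqref{eq:gap}, the last fraction is $O(N^{a\beta-1}\log^2N)$, which tends to $0$. Let $N\to\infty$, divide by $h$, and let $h\to0$ and then $\kappa\to1$. This gives $Z'_\xi(t)\le\pi^{q(t)}_\infty(\xi)$ for every $\xi$. Both sides sum to $1$, so they are equal, and \eqref{eq:fluid} becomes $q'(t)=g(q(t))$.

Let $\theta\in(0,\infty]$ be the first time at which a coordinate of $q$ vanishes. On $[0,\theta)$, the Lipschitz function $q$ has almost everywhere the derivative $g(q)$, which is continuous. So $q$ solves \eqref{eq:ode} there, whence $\theta\le\Text$ and $q=q^*$ on $[0,\theta)$. If $\theta<\Text$, continuity would give $q(\theta)=q^*(\theta)\in(0,\infty)^V$, which is impossible. Thus every limit point agrees with $q^*$ on $[0,\Text)$.
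\end{proof}

\section{Complete interference graph}\label{sec:complete}

The schedules are now $\zero$ and the $e^v$, and we write $Z_0$ and $Z_v$ for the corresponding components of $Z$. The cuts $\{e^v\}$ suffice, and neither \eqref{eq:gap} nor Lemma \ref{lem:cut} is used.

\begin{proof}[Proof of Theorem \ref{thm:complete}]
Let $(q,Z)$ be a limit point. By Lemma \ref{lem:unique}, it is enough to show that $q$ solves \eqref{eq:cig}.

\medskip\noindent\emph{The differential equation.} Let $t$ be a regular time with $q(t)\ne\zero$. Let $x_v$ and $y_v$ be the minimum and maximum of $q_v$ on $[t,t+h]$, with $h>0$ so small that $x\neq\zero$. Let $X_v$ and $Y_v$ be the minimum and maximum of $(1+Q_v)^a$ on $[Nt,N(t+h)]$. Then $X_v/N^a\to x_v^a$ and $Y_v/N^a\to y_v^a$, and throughout this window
\[
\frac{X_v}{1+X_v}\le\Psi_+(Q_v)\le1,\qquad\frac1{1+Y_v}\le\Psi_-(Q_v)\le\frac1{1+X_v}.
\]
Let $\tau_0$ and $\tau_v$ be the times that $\sigma$ spends at $\zero$ and at $e^v$ during the window. The numbers of activations and of deactivations of $v$ differ by at most one. So \eqref{eq:count} gives
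\[
\frac{X_v\tau_0}{1+X_v}\le\rho_N^2\frac{\tau_v}{1+X_v}+3\rho_NK_N,\qquad
\frac{\tau_v}{1+Y_v}\le\rho_N^2\tau_0+3\rho_NK_N .
\]
Since $a<1$, we have $N^aK_N=o(N)$, and clearing denominators yields
\begin{equation}\label{eq:two}
X_v\tau_0\le\rho_N^2\tau_v+o(N),\qquad\tau_v\le\rho_N^2(1+Y_v)\tau_0+o(N).
\end{equation}
Summing the first inequality over $v$ gives $\tau_0\le(Nh+o(N))/\sum_wX_w$. In particular $\tau_0=o(N)$. Insert this bound in the second inequality, divide by $N$ and let $N\to\infty$:
\[
Z_0(t+h)=Z_0(t),\qquad Z_v(t+h)-Z_v(t)\le h\,\frac{y_v^a}{\sum_wx_w^a}.
\]
Dividing by $h$ and letting $h\to0$, we get $Z_0'(t)=0$ and $Z_v'(t)\le\bar\pi^{q(t)}(v)$. Both sides of this inequality sum to $1$ over $v$, so equality holds.

Now \eqref{eq:fluid} gives $q_v'(t)=\lambda_v-\bar\pi^{q(t)}(v)$ for every $v$. This is immediate if $q_v(t)>0$. If $q_v(t)=0$, then $Z'_v(t)=0$ and the two bounds in \eqref{eq:fluid} coincide. Since $g$ is continuous away from $\zero$, the equation $q'=g(q)$ extends from regular times to all $t>0$ with $q(t)\ne\zero$.

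\medskip\noindent\emph{The total mass.} Let $\zeta=s(q)$ and $b=s(\lambda)-1$. By \eqref{eq:fluid}, $\zeta'\ge b$ almost everywhere, so $\zeta(t)\ge\max(\zeta(0)+bt,0)$. For the reverse inequality we may assume $\zeta(t)>0$. We have just shown that $\zeta'=b$ wherever $\zeta>0$. If $\zeta$ has no zero in $[0,t]$, then $\zeta(t)=\zeta(0)+bt$. Otherwise, let $u$ be its last zero before $t$. Then $\zeta(t)=b(t-u)$, so $b>0$ and $\zeta(t)\le\zeta(0)+bt$. Hence $q$ solves \eqref{eq:cig}.
\end{proof}

\begin{remark}
The reflection established in \cite{Cas} can now be read off the equation. Suppose that $\lambda_v>0$, $t>0$ and $q_c^*(t)\ne\zero$. If the $v$th coordinate of $q_c^*$ vanished at $t$, it would have derivative $\lambda_v>0$ at an interior minimum. So if all arrival rates are positive, then at each positive time the fluid queues are either all positive or all zero.
\end{remark}

\section{Conclusion and future research}\label{sec:concl}

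On a complete graph with at least two nodes, the range $a<1$ in Theorem \ref{thm:complete} cannot be enlarged. Indeed, let $a\ge1$, $q^0\in(0,\infty)^V$ and $\sigma(0)=e^v$, and put $\delta=q_v^0/3$. By \eqref{eq:queue}, which holds for every $a$, we have $Q_v\ge Nq_v^0/2$ on $[0,N\delta]$ for large $N$. The integrated deactivation intensity of $v$ over this interval is then at most $2/3$. With probability $e^{-1}$ the corresponding Poisson process has no point in $[0,1]$, and $v$ stays active throughout. On that event $Q_w^N(\delta)\to q_w^0+\lambda_w\delta$ for $w\ne v$, whereas any solution of \eqref{eq:cig} has $f_w(\delta)<q_w^0+\lambda_w\delta$.

On a general graph, Theorem \ref{thm:general} says nothing about times after $\Text$, and we do not claim that $a\beta<1$ is necessary. Lemma \ref{lem:cut} needs rates that are nearly constant, in relative terms, over a window. This may fail once a queue is empty on the fluid scale, so the boundary behaviour on general graphs calls for another idea.

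\appendix
\section{Proof of Lemma \ref{lem:unique}, uniqueness of solutions to \eqref{eq:cig}}\label{app}

Let $f$ and $\tilde f$ be two solutions. By the formula for their sum, there is a common $\theta\in[0,\infty]$ such that both are nonzero on $(0,\theta)$ and both vanish on $[\theta,\infty)$. As $g$ is bounded, they are Lipschitz on $[0,\theta)$, and so is $\Delta=\sum_v(f_v-\tilde f_v)^+$.

For a Lipschitz function $\varphi$, one has $(\varphi^+)'=\varphi'\ind_{\varphi>0}$ almost everywhere. Hence, at almost every time in $(0,\theta)$, with $W=\{v:f_v>\tilde f_v\}$,
\[
\Delta'=\frac{\sum_{v\in W}\tilde f_v^a}{\sum_{v\in W}\tilde f_v^a+\sum_{v\notin W}\tilde f_v^a}-\frac{\sum_{v\in W}f_v^a}{\sum_{v\in W}f_v^a+\sum_{v\notin W}f_v^a}.
\]
Passing from $\tilde f$ to $f$ does not decrease the sum over $W$ and does not increase the sum over its complement. Therefore $\Delta'\le0$. Since $\Delta(0)=0$, we get $f\le\tilde f$, and by symmetry $f=\tilde f$. \qed

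\end{document}
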